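# Limits of the Duality between Index Coding and Network Coding above the MAIS Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum feedback vertex set of size $\tau$ turns an index coding (IC) problem into an acyclic network coding (NC) problem with $\tau$ unicast sessions. Choudhary, Gummadi and Krishnan showed that a linear index code meets the $MAIS$ lower bound exactly when this network is linearly solvable. We ask what remains of this duality when a linear index code has rate $MAIS+\delta$. The sum capacity of the network is then at least $\max\{(1-\delta)\tau,\sqrt{\tau/(1+\delta)}\}$. For every $\delta\in[0,1]$ we construct such a problem whose minimum feedback vertex set is unique and whose network has sum capacity at most $(1-\delta)\tau+O(\sqrt\tau)$, even under nonlinear codes. One extra transmission therefore lowers the worst-case sum capacity from $\tau$ to $\Theta(\sqrt\tau)$. For the Class $\mathbb I$ problems of those authors, extended to arbitrary $\tau$, the guarantee improves to $\tau/(1+\delta)$. This is asymptotically tight for every rational $\delta\ge1$, already within their Class $\mathbb I$a. Finally, their theorem that Class $\mathbb I$a problems with $\tau=3$ meet the $MAIS$ bound fails for every $\tau\ge4$, by a margin that can grow linearly in $\tau$.

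## I. Introduction

In index coding [1], a sender broadcasts to $n$ receivers, each of which wants one message and already holds some of the others. A single unicast problem is described by a side-information graph $G$ [2], with an edge $(u,v)$ when receiver $v$ holds message $x_u$. A code that takes messages in $\mathbb F^t$ and sends $\ell$ symbols has rate $\ell/t$, and the broadcast rate $\beta(G)$ is the infimum of these rates. Let $\tau$ be the least size of a feedback vertex set (FVS), that is, a set of vertices meeting all directed cycles. Then

$$\beta(G)\ \ge\ MAIS=n-\tau .$$

Binary linear codes attain this bound when $\tau\le2$ [3].

Choudhary, Gummadi and Krishnan [4] split the vertices of a minimum FVS into sources and receivers, which gives an acyclic network $G_{NC}$ with $\tau$ sessions. They proved that a scalar linear index code of length $MAIS$ exists if and only if $G_{NC}$ has a scalar linear solution. They used this to attain the bound for the Class $\mathbb I$a problems with $\tau=3$, and suggested that the duality could help to find or bound broadcast rates of other problems. Three-session networks with a common bottleneck were also studied in [13].

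In this work we measure how far the duality and the Class $\mathbb I$a theorem extend. Suppose that $G$ has a linear index code of rate at most $MAIS+\delta$, and let $C$ be the sum capacity of the network of a minimum FVS.

1. We always have $C\ge\max\{(1-\delta)\tau,\sqrt{\tau/(1+\delta)}\}$ (Theorem 1). The worst case is $(1-\delta)\tau+O(\sqrt\tau)$ for $\delta\le1$, and $\Theta(\sqrt\tau)$ for each fixed $\delta\ge1$ (Theorem 2).
2. In Class $\mathbb I$ we have $C\ge\tau/(1+\delta)$ (Theorem 1). For each rational $\delta\ge1$, Class $\mathbb I$a problems attain this up to $O_\delta(\sqrt\tau)$ (Theorem 3).
3. For every $\tau\ge4$, some Class $\mathbb I$a problem has $\beta\ge MAIS+\frac12\max\{1,\lfloor\tau/5\rfloor\}$ (Theorem 4).

The guarantees use simple linear codes, and the term $(1-\delta)\tau$ comes from the edge-removal argument of Jalali, Effros and Ho [9]. Our main contribution is the examples. Their bounds hold for all codes, linear or not.

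The closest earlier work is that of Shanmugam and Dimakis [6] and of Shanmugam, Asteris and Dimakis [7]. They related linear index codes to network codes for correlated sources (see also [5]), and feedback vertex sets to the generalized network sharing (GNS) bound [8]. In [7], correlated and independent sources are separated by a factor $k^{1-\epsilon}$ for $k$ sessions, but only for linear codes over one prescribed field.

For arbitrary codes, the best bound on $C$ that we can extract from published work comes from the lexicographic powers of the pentagon [10]. These have $n=5^j$, $MAIS=2^j$ and $\beta=(5/2)^j$. Symmetrizing a network code gives $C\le4^j\approx\tau^{0.861}$, while $\beta-MAIS$ is about $\tau^{0.569}$. Theorem 2 gives the exponent $1/2$ at distance one from $MAIS$, where this exponent is optimal.

Minimality of the FVS is what makes the question nontrivial. It forces every subset of the sessions to pass the GNS test at full rate (Corollary 2). Without it, the complete graph with all its vertices split has a code of length one and a network of capacity zero.

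The paper is organized as follows. Section II sets up the network and its relation to index codes. Section III proves the guarantees, and Section IV gives the matching examples. Section V treats Class $\mathbb I$a.

### A. Notations and Terminology

We write $[m]=\{1,\dots,m\}$. Graphs are directed and have no loops, and $S(v)$ is the set of in-neighbours of $v$. Two vertices are *joined* if there are edges between them in both directions. All fields are finite. A linear code may have any block length $t$, and is *scalar* if $t=1$.

## II. Preliminaries

### A. The network of a feedback vertex set

Let $F$ be an FVS of $G$. In the network $G_{NC}$ of [4], each $v\in F$ becomes a source $v$ and a receiver $D_v$ that demands the message of this source. Each $v\notin F$ becomes a unit-capacity coding edge, which we call the *relay* $v$.

In $N$ uses of the network, each source sends a word of $N$ symbols, and each relay $v$ sends a word of $N$ symbols computed from the words of $S(v)$. The receiver $D_v$ decodes from the words of $S(v)$. Messages are independent and uniform. The *sum capacity* $C(G,F)$ is the supremum of the total rates achievable by arbitrary codes with vanishing error probability.

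A *unipath* is a path from a source to its own receiver. If $F$ is a minimum FVS, then each $v\in F$ lies on a cycle avoiding $F\setminus\{v\}$. Hence every session has a unipath, and that unipath contains a relay.

The following classes were defined in [4] for $\tau=3$. We use the same conditions for all $\tau$.

> **Definition: Class $\mathbb I$ and Class $\mathbb I$a.** A graph with a minimum FVS is in *Class $\mathbb I$* if one relay lies on all unipaths. It is in *Class $\mathbb I$a* if, in addition, we can choose a unipath $P_i$ for each session, any two meeting in a single subpath, and a *crosspath* from source $i$ to receiver $j$ for each $i\ne j$. The crosspath must leave $P_i$ before $P_i$ meets $P_j$, enter $P_j$ after they part, and in between meet no vertex of another chosen path.

In our examples each crosspath passes from $P_i$ to $P_j$ along a single edge, so the last requirement holds automatically.

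### B. Index codes and dependent sources

A *$(t,e)$-code* for $(G,F)$ is a linear network code with messages and words in $\mathbb F^t$ that decodes correctly whenever the tuple of messages lies in a fixed subspace of codimension at most $e$. The next lemma is a form of the duality in [5], [6]. The case $t=1$, $e=0$ is the duality of [4].

**Lemma 1.** *$G$ has a linear index code of block length $t$ and length at most $(n-|F|)t+e$ if and only if $(G,F)$ has a $(t,e)$-code over the same field.*

*Proof.* Let $K$ be the kernel of such an index code, so that $\dim K\ge|F|t-e$. If $x\in K$ vanishes on $S(v)$, then receiver $v$ cannot tell $x$ from $0$, so $x_v=0$. There are therefore linear maps $\lambda_v$ with

$$x_v=\lambda_v(x_{S(v)})\quad\text{for all }v \tag{1}$$

on $K$. Use these maps at the relays and receivers. Since $G-F$ is acyclic, the input $x_F$ reproduces all of $x\in K$. Thus $K$ projects injectively to $F$, and its projection is decoded correctly.

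Conversely, let $\lambda_v$ be the maps of a $(t,e)$-code, and let $K$ be the solution space of (1). Each correctly decoded input extends to an element of $K$, so $\dim K\ge|F|t-e$. Broadcast $x$ modulo $K$. This determines $x_v-\lambda_v(x_{S(v)})$, and hence receiver $v$ recovers $x_v$. ∎

### C. Entropy

In converse proofs we normalize entropy so that a relay word has entropy at most $1$. The message $X_v$ has entropy equal to its rate $R_v$, and we let the out-neighbours of a source see its whole message. Terms $o(1)$ come from Fano's inequality as $N\to\infty$.

**Lemma 2.** *If $X_0,X_1,\dots,X_k$ are independent, then $\sum_{i=1}^k I(X_i;Y\mid X_0)\le H(Y)$ for every $Y$.*

*Proof.* Independence gives $I(X_i;Y\mid X_0)\le I(X_i;Y\mid X_0,\dots,X_{i-1})$. Now apply the chain rule. ∎

## III. Network Codes from Nearly Optimal Index Codes

**Theorem 1.** *Suppose that $G$ has a linear index code of rate at most $MAIS+\delta$, and let $F$ be any minimum FVS. Then*

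$$C(G,F)\ \ge\ \max\Big\{(1-\delta)\tau,\ \sqrt{\tau/(1+\delta)}\Big\}.$$

*If $(G,F)$ is in Class $\mathbb I$, then $C(G,F)\ge\tau/(1+\delta)$.*

*Proof.* Lemma 1 gives a $(t,e)$-code with $e\le\delta t$. Its transfer matrix differs from the identity by a matrix of rank at most $e$. Hence there are linear maps $A_i:\mathbb F^t\to\mathbb F^e$ and $B_j:\mathbb F^e\to\mathbb F^t$ such that receiver $j$ outputs

$$x_j-B_j\sum_{i\in F}A_ix_i. \tag{2}$$

Restricting each $x_i$ to $\ker A_i$, as in [9], gives every session rate at least $1-\delta$.

Next let $U$ be a set of sessions that have unipaths through one relay $z$, and set all other messages to zero. Run the code. In $e$ further uses, add up $\sum_{i\in U}A_ix_i$ along a tree directed towards $z$, and forward the sum from $z$ to the receivers of $U$. The two phases share no relay other than $z$, because $G-F$ is acyclic. Each receiver of $U$ can now correct (2), so

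$$C(G,F)\ge |U|/(1+\delta). \tag{3}$$

This proves the Class $\mathbb I$ claim.

In general, choose one unipath per session, and let $\kappa$ be the largest number of them through one relay. Routing gives $C\ge\tau/\kappa$, and (3) gives $C\ge\kappa/(1+\delta)$. Multiplying the two bounds finishes the proof. ∎

## IV. Index Coding Problems whose Networks have Small Capacity

The main result of this paper is that Theorem 1 is tight for bounded $\delta$.

**Theorem 2.** *For every $\tau\ge3$ and $\delta\in[0,1]$ there is a graph $G$ with a unique minimum FVS $F$, of size $\tau$, such that:*

1. *over every field, $G$ has a linear index code of rate at most $MAIS+\delta$;*
2. $C(G,F)\le(1-\delta)\tau+4\lceil\sqrt\tau\rceil$.

*For $\delta=1$ the index code can be taken scalar, and $C(G,F)\le3\lceil\sqrt\tau\rceil$.*

> **Definition: Array graph.** Fix $r\le\tau$ and $d\ge2$. Place $\tau$ vertices, called *terminals*, in an array with $r$ columns and $m=\lceil\tau/r\rceil$ rows, the last row possibly incomplete. Join any two terminals in the same row. For each column $i$, add $d$ vertices $z_{i,1},\dots,z_{i,d}$, each joined to all terminals of that column. For each row $l$, add a vertex $w_l$ with edges from all terminals outside row $l$ and to all terminals in row $l$.

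The vertices $w_l$ create enough cycles to make the terminals a minimum FVS. However, one $w_l$ can cancel only one unit of interference, which all the columns must share. We prove Theorem 2 through three propositions.

**Proposition 1.** *The terminals form an FVS of the array graph. Every FVS that omits a terminal has at least $\tau+d-1$ vertices.*

*Proof.* There are no edges among the other vertices, which proves the first claim.

Suppose an FVS omits exactly the set $U\ne\emptyset$ of terminals. These lie in distinct rows. If $v,v'\in U$ lie in rows $l,l'$, then $v\to w_{l'}\to v'\to w_l\to v$ is a cycle. The FVS therefore contains at least $|U|-1$ of the vertices $w_l$. It also contains the $d$ vertices $z_{i,c}$ joined to a member of $U$. Its size is at least $(\tau-|U|)+(|U|-1)+d$. ∎

**Proposition 2.** *Over every field, the array graph has a scalar linear index code of length at most $MAIS+1$. If $d\le m$, it also has a linear index code of rate at most $MAIS+1-d/m$.*

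*Proof.* Let $F$ be the set of terminals, and let $w_l$ send the sum of the messages outside row $l$. Each receiver then knows the sum of all messages other than its own. It decodes whenever the sum of all messages is zero, so this is a $(1,1)$-code.

For the second claim take $t=m$. For $c\in[d]$, the relay $z_{i,c}$ forwards the $c$-th symbol of each of the at most $m$ messages in column $i$. Apply the preceding code to each of the other $m-d$ symbols. This is an $(m,m-d)$-code, and Lemma 1 applies in both cases. ∎

**Proposition 3.** *If $F$ consists of the terminals and $\Delta\ge0$ further vertices, then $C(G,F)\le dr+m+\Delta$.*

*Proof.* First let $\Delta=0$. Write $X_{l,i}$ for the message in row $l$ and column $i$, $X^i$ for all messages in column $i$, and $X_{l,-i}$ for the other messages in row $l$. Let $Z_i$ collect the words of $z_{i,1},\dots,z_{i,d}$, and let $W_l$ be the word of $w_l$.

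The receiver of $X_{l,i}$ sees $(Z_i,W_l,X_{l,-i})$. Therefore

$$
\begin{aligned}
H(X_{l,i}\mid Z_i)&\le I(X_{l,i};W_l,X_{l,-i}\mid Z_i)+o(1)\\
&\le I(X^i;W_l,X_{l,-i})+o(1)\\
&= I(X^i;W_l)+o(1).
\end{aligned}
$$

The second step holds because $(X_{l,i},Z_i)$ is a function of $X^i$. The third holds because $W_l$ depends only on messages outside row $l$, so that $X_{l,-i}$ is independent of the pair $(X^i,W_l)$.

The columns are independent, so Lemma 2 gives $\sum_iI(X^i;W_l)\le H(W_l)\le1$. Hence

$$\sum_{l,i}R_{l,i}\ \le\ \sum_iH(Z_i)+\sum_{l,i}H(X_{l,i}\mid Z_i)\ \le\ dr+m+o(1).$$

If $\Delta>0$, condition every quantity above on the messages of the $\Delta$ further sources. The same argument applies, and these sources have total rate at most $\Delta$. ∎

### Proof of Theorem 2

Take $r=\lceil\sqrt\tau\rceil$, so that $2\le m\le r$, and take $d=\max\{2,\lceil(1-\delta)m\rceil\}\le m$. By Proposition 1, the terminals are the unique minimum FVS. Proposition 2 gives the index codes, since $1-d/m\le\delta$. Using $mr\le\tau+r$, Proposition 3 gives

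$$C\le\big((1-\delta)m+2\big)r+m\le(1-\delta)\tau+4r.$$

For $\delta=1$ we have $d=2$, and so $C\le2r+m\le3r$. ∎

The failure of the duality cannot be repaired by allowing $o(\tau)$ extra vertices in the FVS.

**Corollary 1.** *Let $0\le\Delta\le\tau-2$. Some graph with feedback vertex number $\tau$ has a binary scalar linear index code of length at most $MAIS+1$, while every FVS $F$ with $|F|\le\tau+\Delta$ has $C(G,F)=O(\sqrt{(\Delta+1)\tau})$.*

*Proof.* Take $d=\Delta+2$ and $r=\lceil\sqrt{\tau/d}\rceil$. By Proposition 1, every such $F$ contains all the terminals. Apply Propositions 2 and 3. ∎

Theorem 2 also has a consequence for network coding alone. A *GNS cut* for a set $U$ of sessions is a set of edges whose removal leaves, for some ordering of $U$, no path from source $i$ to receiver $j$ with $i\ge j$. Its size bounds the total rate of $U$ [8], [7].

**Corollary 2.** *For every $k\ge3$ there is an acyclic $k$-unicast network with unit capacities and the following properties.*

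1. *For every set $U$ of sessions, every GNS cut has at least $|U|$ edges.*
2. *A binary scalar linear code delivers all $k$ messages whenever their sum is zero.*
3. *The sum capacity for independent messages is at most $3\lceil\sqrt k\rceil$.*

*Proof.* Use Theorem 2 with $\delta=1$ and the scalar code of Proposition 2. It remains to check property 1, which follows from the correspondence in [7].

Given a GNS cut for $U$, replace each coding edge in it by its vertex of $G$, and each other edge by the vertex whose word it forwards. A cycle of $G$ avoiding these vertices and $F\setminus U$ would split into uncut paths from sources to receivers of $U$. One of these paths would go from some $i$ to some $j\le i$, which is impossible. So these vertices and $F\setminus U$ form an FVS, and the cut has at least $|U|$ edges. ∎

## V. Class $\mathbb I$a Networks with More than Three Sessions

### A. Sum capacity

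The guarantee $\tau/(1+\delta)$ of Theorem 1 does not improve when we impose the Class $\mathbb I$a conditions.

**Theorem 3.** *For every rational $\delta\ge1$ there are Class $\mathbb I$a problems with arbitrarily large $\tau$ that have, over every field, a linear index code of rate at most $MAIS+\delta$, and for which every minimum FVS $F$ satisfies*

$$C(G,F)\le\frac{\tau}{1+\delta}+O_\delta(\sqrt\tau).$$

Write $1+\delta=L/s$ with positive integers $L\ge2s$. For $l\in\mathbb Z_L$ let $\mathrm{Far}(l)=\{l+s,\dots,l+L-s\}$. We say that $l'$ is *far* from $l$ if $l'\in\mathrm{Far}(l)$, and *near* $l$ otherwise. Both relations are symmetric, and $l$ is near itself.

> **Definition: Layered graph.** Fix $m\ge2$. The terminals are the triples $(l,a,b)\in\mathbb Z_L\times[m]^2$, with *layer* $l$ and *position* $(a,b)$. There is a vertex $z$, and there are two identical copies of each of the vertices $u_{l,a}$ and $y_{l,b}$. The edges are as follows.
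>
> - For every terminal, $(l,a,b)\to u_{l,a}\to z\to y_{l,b}\to(l,a,b)$.
> - Two distinct terminals are joined if their layers are near or their positions are equal.
> - If $l'$ is far from $l$, then $u_{l',a'}\to(l,a,b)$ whenever $a'\ne a$, and $(l',a',b')\to y_{l,b}$ whenever $b'\ne b$.

**Proposition 4.** *The layered graph has $\tau=Lm^2$. The set of terminals is a minimum FVS, and with it the graph is in Class $\mathbb I$a. Any other minimum FVS is obtained from it by replacing one terminal with $z$.*

*Proof.* Removing the terminals leaves only the edges $u\to z\to y$, so the terminals form an FVS.

Suppose an FVS $F$ omits exactly the set $U$ of terminals. Any two members of $U$ have far layers and different positions. Call $(l,a,b)\in U$ *paid* if $F$ contains both copies of $u_{l,a}$ or both copies of $y_{l,b}$.

Let $v=(l,a,b)$ and $v'=(l',a',b')$ be distinct members of $U$. The graph contains the cycle

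$$v\to u_{l,a}\to v'\to u_{l',a'}\to v\quad\text{if }a\ne a',$$
$$v\to y_{l',b'}\to v'\to y_{l,b}\to v\quad\text{if }b\ne b'.$$

So at most one member of $U$ is unpaid. An unpaid member forces $z\in F$, because of the cycle in the first rule. If $h$ members are paid, then

$$|F|\ge Lm^2-|U|+2h+(|U|-h)=Lm^2+h.$$

This gives the value of $\tau$ and the description of the minimum sets.

Now let $F$ be the set of terminals. A path from a source through relays that avoids $z$ ends in a far layer, so all unipaths contain $z$. Choose the unipaths of the first rule, through the first copies. For terminals that are joined, the crosspath is the edge between them. For any other pair, the third rule gives a crosspath through the $u$-vertex of the source or the $y$-vertex of the receiver. ∎

**Proposition 5.** *Over every field, the layered graph has a linear index code of rate at most $MAIS+L/s-1$.*

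*Proof.* For $j\in\mathbb Z_L$, the terminals in layers $j,\dots,j+s-1$ form a clique $K_j$. Each terminal lies in $s$ of these cliques. Take $t=s$, and assign one symbol of each message to each of its cliques. A receiver recovers that symbol once it knows the sum $\sigma_j$ of the symbols assigned to $K_j$.

The $s$ symbols of the $u$-vertices and of $z$ compute $\sigma_1,\dots,\sigma_s$, and the $y$-vertices forward them. Requiring the other $L-s$ sums to vanish gives an $(s,L-s)$-code. Apply Lemma 1. ∎

For the converse we need a lemma. It is a form of the known bound for index coding with neighbouring side information [11], [12], and we include a proof.

**Lemma 3.** *Let $f$ be a monotone submodular function on subsets of $\mathbb Z_L$, with $f(\emptyset)=0$ and $f\le1$. Put $\rho_l=f(\mathrm{Far}(l)\cup\{l\})-f(\mathrm{Far}(l))$. Then $\sum_l\rho_l\le s$.*

*Proof.* Let $\rho=\sum_l\rho_l$ and $J=|\mathrm{Far}(l)|=L-2s+1$. For $0\le j\le L$ put $\varphi(j)=\sum_lf(\{l+1,\dots,l+j\})$. Submodularity, applied to consecutive intervals of the same length, shows that $\varphi$ is concave. It also gives $f(\{l\})\ge\rho_l$, so $\varphi(1)\ge\rho$.

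The interval $\{l,\dots,l+L-s\}$ has length $J+s$ and contains $\mathrm{Far}(l)\cup\{l\}$. Hence $\varphi(J+s)\ge\varphi(J)+\rho$. By concavity, each of the $J-1$ increments of $\varphi$ between $1$ and $J$ is at least $\rho/s$. Therefore

$$L\ge\varphi(J+s)\ge\rho+(J-1)\rho/s+\rho=L\rho/s.\qquad∎$$

**Proposition 6.** *Every minimum FVS of the layered graph satisfies $C(G,F)\le sm^2+L(2Lm+1)+1$.*

*Proof.* We treat both cases of Proposition 4 together.

- If $F$ is the set of terminals, let $Z$ be the word of $z$, and let $X_z$ be constant.
- If $z$ replaces a terminal $v_0$, let $Z$ be the word of the relay $v_0$, let $X_z$ be the message of the source $z$, and let $X_{v_0}$ be constant.

In both cases $Z$ is a function of the messages and $H(Z)\le1$.

Fix a layer $l$ and a position $p=(a,b)$. Let $P_{l,p}$ collect the messages at position $p$ in layers far from $l$, and define

$$\varepsilon_{l,p}=H\big(X_{l,p}\mid Z,\ \text{all messages except }X_{l,p}\text{ and }P_{l,p}\big).$$

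We first show that these quantities are small on average. Let $N_l$ collect $X_z$ and all messages in layers near $l$, and let $N^-$ be $N_l$ without $X_{l,p}$. Let $V$ collect the words of the $u$-vertices and $y$-vertices heard by receiver $(l,p)$. Everything this receiver sees is determined by $(Z,V,N^-,P_{l,p})$.

The conditions $a'\ne a$ and $b'\ne b$ in the third rule ensure that $V$ is a function of $Z$, $X_z$ and messages at positions other than $p$. Moreover, $V$ is part of the tuple $W_l$ of words of all $y_{l,b}$ and all $u_{l',a'}$ with $l'$ far from $l$. This tuple does not depend on $p$, and it has at most $2Lm$ words. Thus

$$
\begin{aligned}
\varepsilon_{l,p}&\le H(X_{l,p}\mid Z,V,N^-)\\
&\le I(X_{l,p};P_{l,p}\mid Z,V,N^-)+o(1)\\
&\le I(P_{l,p};Z,W_l,N_l)+o(1)\\
&=I(P_{l,p};Z,W_l\mid N_l)+o(1).
\end{aligned}
$$

For fixed $l$, the variables $P_{l,p}$ and $N_l$ are mutually independent. Lemma 2 gives

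$$\sum_p\varepsilon_{l,p}\le2Lm+1+o(1). \tag{4}$$

Now fix $p$. For $T\subseteq\mathbb Z_L$ let $f(T)$ be the entropy of $Z$ given all messages except the $X_{l,p}$ with $l\in T$. For $l\notin T$, independence of the messages gives

$$f(T\cup\{l\})-f(T)=R_{l,p}-H\big(X_{l,p}\mid Z,\ \text{all messages except }X_{l',p},\ l'\in T\cup\{l\}\big).$$

This difference is nonnegative and does not increase as $T$ grows. So $f$ satisfies the hypotheses of Lemma 3, with $\rho_l=R_{l,p}-\varepsilon_{l,p}$. Hence

$$\sum_lR_{l,p}\le s+\sum_l\varepsilon_{l,p}.$$

Sum over the $m^2$ positions, use (4), and add at most $1$ for the rate of $X_z$. ∎

### Proof of Theorem 3

Fix $L$ and $s$, and let $m\to\infty$. Since $\tau=Lm^2$, we have $sm^2=\tau/(1+\delta)$, and the remaining terms in Proposition 6 are $O_\delta(\sqrt\tau)$. Propositions 4 and 5 give the other claims. ∎

**Remark.** Taking $s=1$ and $m=L^2$ gives Class $\mathbb I$a networks with sum capacity $O(\tau^{4/5})$. For $\tau=3$, the main theorem of [4] gives full rate to every session.

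### B. Broadcast rate

We finally show that the value $\tau=3$ in the main theorem of [4] cannot be raised, whatever codes are allowed.

**Theorem 4.** *For every $\tau\ge4$ there is a Class $\mathbb I$a problem with*

$$\beta\ \ge\ MAIS+\tfrac12\max\{1,\lfloor\tau/5\rfloor\}.$$

*For $\tau=4$ there is one with seven messages, $MAIS=3$ and $\beta=7/2$.*

Given an index code of rate $R$, take the uniform distribution on a largest set of message tuples sharing one codeword. Let $h$ be its entropy function, in units of one message. Then $h(G)\ge n-R$, where $h(G)$ is the joint entropy of all vertices. Moreover:

$$h(v)\le1,\text{ and }x_v\text{ is determined by }x_{S(v)},\text{ for every }v. \tag{5}$$

It therefore suffices to bound $h(G)$ under (5).

Let $G_7$ have the following vertices and in-neighbours.

| $v$ | $1$ | $2$ | $3$ | $4$ | $u$ | $z$ | $y$ |
|---|---|---|---|---|---|---|---|
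| $S(v)$ | $2,3,4,z$ | $1,3,4,z$ | $4,u,y$ | $1,3,y$ | $1,2$ | $3,4,u$ | $2,z$ |

**Proposition 7.** *Condition (5) implies $h(G_7)\le7/2$. Moreover $\beta(G_7)=7/2$ and $\tau=4$, and $G_7$ with $F=\{1,2,3,4\}$ is in Class $\mathbb I$a.*

*Proof.* The set $\{4,u,y\}$ determines $3$ and then $z$. The set $\{2,z\}$ determines $y$. Submodularity gives

$$5\ \ge\ h(3,4,u,y,z)+h(2,y,z)\ \ge\ h(2,3,4,u,y,z)+h(y,z)=h(G_7)+h(y,z).$$

The set $\{1,3,y,z\}$ determines $4$, $2$ and $u$ in turn, so $h(G_7)\le h(y,z)+2$. Adding these inequalities gives $h(G_7)\le7/2$, and thus $\beta\ge7/2$.

The set $F$ is an FVS. Give source $i$ the message $(x_i,x_i')$, and let the relays send

$$u:(x_1+x_2,\ x_1'),\qquad z:(x_1+x_2,\ x_3+x_4),\qquad y:(x_3+x_4,\ x_2').$$

Receiver $i$ recovers $x_i$ and learns $x_j'$ for all $j\ne i$. This is a $(2,1)$-code, with the condition $\sum_ix_i'=0$. Lemma 1 gives $\beta\le7/2$. Hence $MAIS=3$ and $\tau=4$.

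A path through relays that avoids $z$ goes from $\{1,2\}$ to receiver $3$ or $4$, so all unipaths contain $z$. Choose the unipaths through $u,z$ for sessions $1,2$, and through $z,y$ for sessions $3,4$. The crosspaths from $1$ and $2$ to $3$ use $u$, and the one from $2$ to $4$ uses $y$. The other nine are edges of $G_7$. ∎

### Proof of Theorem 4

*The case $\tau=5j$.* Take $j$ copies of $G_7$ and a new vertex $z^*$. To copy $c$ add two vertices:

- $p_c$, with edges from the vertices $3,4,u,z$ of that copy;
- $q_c$, with edges to the vertices $1,2,y,z$ of that copy.

Add the edges $p_c\to z^*\to q_c$, and $p_c\to q_{c'}$ for all $c\ne c'$. The vertices $1,2,3,4,z$ of all copies form an FVS of size $5j$.

We check that this FVS is minimum. Any FVS contains at least four vertices of each $G_7$. Call copy $c$ *cheap* if the FVS contains exactly four of its nine vertices, counting $p_c$ and $q_c$. In a cheap copy, $p_c$, $q_c$ and three vertices of $G_7$ survive.

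These three include neither both of $1,2$ nor both of $3,4$. So they include $z$, or $u$ with one of $1,2$, or $y$ with one of $3,4$. In each case a path from $q_c$ to $p_c$ survives. Two cheap copies would therefore leave a cycle, and one cheap copy forces $z^*$ into the FVS. Thus $\tau=5j$.

A path through relays that avoids $z^*$ either ends in another copy, or goes through $u$ from $\{1,2\}$ to $\{3,z\}$, or goes through $y$ from $\{2,z\}$ to $\{3,4\}$. Hence all unipaths contain $z^*$. Choose the unipaths through $p_c,z^*,q_c$, preceded by $u$ for sessions $1,2$ and followed by $y$ for sessions $3,4$.

Crosspaths between copies use the edges $p_c\to q_{c'}$. Within a copy we use those of Proposition 7, together with the paths from $1,2$ through $u$ to $z$, the paths from $z$ through $y$ to $3,4$, and the edges from $3,4$ to $z$ and from $z$ to $1,2$. The problem is thus in Class $\mathbb I$a.

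The vertices $p_1,\dots,p_j$ determine $z^*$ and all the $q_c$. Conditioned on their values, each copy satisfies (5) for $G_7$. By Proposition 7, $h(G)\le j+7j/2=\tau-j/2$.

*The remaining cases.* Start from $G_7$ or from the graph just built, and add a vertex $v$ joined to the common relay and to every vertex of the chosen FVS. An FVS of the new graph either contains $v$ and an FVS of the old graph, or contains all $\tau+1$ neighbours of $v$. So $\tau$ increases by one.

Conditioning on $x_v$ shows that the bound on $h(G)$ increases by at most one. The new session has a unipath through the common relay and direct crosspaths, so Class $\mathbb I$a is preserved. Repeating this step gives every $\tau\ge4$. ∎

## VI. Discussion

We have determined the order of the worst-case sum capacity of the dual network when a linear index code exceeds $MAIS$ by a bounded amount $\delta$. For fixed $\delta<1$ it is asymptotic to $(1-\delta)\tau$, and for fixed $\delta\ge1$ it is $\Theta(\sqrt\tau)$. Within Classes $\mathbb I$ and $\mathbb I$a it is asymptotic to $\tau/(1+\delta)$ for rational $\delta\ge1$, and Class $\mathbb I$a guarantees the $MAIS$ bound only up to $\tau=3$.

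The restriction on the size of the FVS matters for our examples. In the array graph, replacing one terminal by the $d$ vertices $z_{i,c}$ of its column lets that terminal act as a parity relay, and the other $\tau-1$ terminals are then served at full rate. We do not know whether, for bounded $\delta$, some FVS of unrestricted size always gives a network of sum capacity $\Omega(\tau)$.

We also leave open whether $\sqrt{\tau/(1+\delta)}$ is tight when $\delta$ grows with $\tau$, the exact constant in Class $\mathbb I$ for $0<\delta<1$, and the guarantees that follow from a nonlinear index code.
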